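# A Tight Lower Bound on Neighborhood Queries for M-Convex Functions on Jump Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The steepest descent algorithm of Murota and Tanaka minimizes an M-convex function on a constant-parity jump system of $l_1$-size $K_1$ after reading the function on at most $K_1/2$ neighborhoods of $l_1$-radius two. For every positive even $K_1$ and every number of variables $n\ge 3K_1/2-1$, we prove that no deterministic algorithm can save even one neighborhood in the worst case. This holds even if the algorithm knows the jump system and may center each neighborhood at any of its points. The same bound holds for bounded-error randomized algorithms when $n$ is exponential in $K_1\log K_1$. For two standard families of 0-1 jump systems, we also show that certifying optimality can require as many function values as a neighborhood contains.

## 1 Introduction

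M-convex functions [8] are discrete functions for which local information identifies a global minimum. They were extended from base polyhedra to constant-parity jump systems by Murota [9]. The extended class contains valuated matroids, valuated even delta-matroids, and the cost functions of weighted $b$-matchings.

Let $f$ be such a function in $n$ variables, and let $K_1$ be the $l_1$-diameter of its domain. Murota and Tanaka [10] proved that steepest descent, with a tie-breaking rule, reaches a minimizer within $K_1/2$ moves. Each move is chosen by reading $f$ within $l_1$-distance two of the current point. Shioura [16], for base polyhedra, and Minamikawa and Shioura [7], for jump systems, later showed that the number of moves is exactly half the distance to the nearest minimizer. Algorithms polynomial in $n$ and $\log K_1$ were given by Shioura and Tanaka [17].

The exact count shows that steepest descent is optimal among algorithms that walk from neighbor to neighbor. It does not cover algorithms that restart, extrapolate, or combine many improving moves. Predicted initial points and long steps have indeed been used for M-convex minimization [12][13]. A neighborhood can contain $\Theta(n^2)$ function values, while one move changes at most two coordinates, so one may expect that these values can be put to better use.

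In this paper, we show that for deterministic algorithms they cannot, as long as $K_1\le 2(n+1)/3$. We allow an algorithm to read the neighborhood of any point of the domain, to remember all answers, and to compute without limit. The domain is known in advance, and all function values on it are finite. The results are as follows.

1. On the 0-1 vectors with $r$ ones, where $K_1=2r$, exactly $r$ neighborhoods are necessary and sufficient for deterministic algorithms if $n\ge 3r-1$. For radius $2\rho$ the number is exactly $\lceil r/\rho\rceil$ (Theorem 4.3 and Corollary 4.4). This is the main result.
2. Randomized algorithms with success probability greater than $\varepsilon$ also need $r$ neighborhoods if $n\ge\lceil r^2/\varepsilon\rceil^r$ (Theorem 4.7).
3. On this domain, and on the 0-1 vectors of even sum, no set smaller than a neighborhood certifies optimality for the constant function (Theorem 4.9).

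The earlier lower bounds known to us concern other models. Hochbaum [3] ruled out strongly polynomial algorithms for separable convex allocation in comparison and algebraic models. Karp, Upfal, and Wigderson [4] proved that finding a base of an unknown matroid takes about $n^{1/3}$ rounds of polynomially many independence queries. Kupfer, Qian, Balkanski, and Singer [6] obtained a nearly logarithmic lower bound on rounds for approximately maximizing gross substitutes valuations. Our model is a discrete counterpart of the local oracles of Nemirovsky and Yudin [11], and we follow their resisting-oracle method.

Section 2 fixes the model. Section 3 introduces the functions used by the adversary. The lower bounds are proved in Section 4, where the key step is to raise an M-convex function at some of its minimizers without changing any other value.

## 2 Definitions and Fundamental Properties

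Put $V=\{1,\dots,n\}$, and let $\chi_v$ be the unit vector of $v\in V$. For $x,y\in\mathbf Z^V$, let $\mathrm{Inc}(x,y)$ be the set of vectors $s=\pm\chi_v$ with $\|x+s-y\|_1=\|x-y\|_1-1$.

**Definition 2.1.** Let $J\subseteq\mathbf Z^V$ be nonempty. A function $f:J\to\mathbf R$ is *M-convex* if, for all $x,y\in J$ and $s\in\mathrm{Inc}(x,y)$, some $t\in\mathrm{Inc}(x+s,y)$ satisfies $x+s+t\in J$, $y-s-t\in J$, and
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

The domains of such functions are precisely the constant-parity jump systems [9]. We assume that $J$ is finite and write
$$K_1=\max_{x,y\in J}\|x-y\|_1,\qquad N_\rho(x)=\{y\in J\mid \|x-y\|_1\le2\rho\}.$$
A point $x$ minimizes $f$ if and only if it minimizes $f$ on $N_1(x)$ [9]. Steepest descent moves to a best point of $N_1(x)$ until this condition holds.

**Theorem 2.2** (Murota–Tanaka [10, Theorem 4.3]). *With a lexicographic tie-breaking rule, steepest descent reaches a minimizer of an M-convex function after at most $K_1/2$ moves.*

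**Definition 2.3.** For an integer $\rho\ge0$, a *query of order $\rho$* specifies a center $x\in J$ and returns all values of $f$ on $N_\rho(x)$. An *algorithm for $J$* knows $J$, chooses the centers and orders of its queries adaptively, and outputs a point of $J$.

A query of order zero is a single evaluation. A query of order $\rho$ suffices to carry out $\rho$ moves of steepest descent. After $K_1/2$ moves no optimality test is needed, so Theorem 2.2 gives the following.

**Proposition 2.4.** *For $\rho\ge1$, a minimizer can be found deterministically with $\lceil K_1/(2\rho)\rceil$ queries of order $\rho$.*

We mainly use the jump system
$$J_{n,r}=\{X\subseteq V\mid |X|=r\}\qquad(1\le r<n),$$
where sets are identified with their characteristic vectors. Here $N_\rho(X)$ consists of the sets $Y\in J_{n,r}$ with $|Y\setminus X|\le\rho$, and $K_1=2r$ if $n\ge2r$. A function on $J_{n,r}$ is M-convex if and only if, for all $X,Y$ and $u\in X\setminus Y$, some $v\in Y\setminus X$ satisfies
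$$f(X)+f(Y)\ge f(X-u+v)+f(Y+u-v).\tag{2.1}$$

## 3 Examples

For $X\subseteq V$, let $\mathbf R^X$ be the subspace of $\mathbf R^V$ spanned by $\{\chi_v\mid v\in X\}$. Let $z=(z_1,\dots,z_m)$ be a linearly independent sequence in $\mathbf R^V$, possibly empty. Let $Z_k$ be the span of $z_1,\dots,z_k$, with $Z_0=\{0\}$, and put
$$D_k=\{X\in J_{n,r}\mid z_k\in\mathbf R^X+Z_{k-1}\}.\tag{3.1}$$
Adding $z_k$ to $\mathbf R^X+Z_{k-1}$ increases the dimension exactly when $X\notin D_k$. Hence
$$\dim\bigl((\mathbf R^X+Z_k)/Z_k\bigr)=r-|\{i\le k\mid X\in D_i\}|.\tag{3.2}$$

**Definition 3.1.** The sequence $z$ is *nested* if every $D_k$ is nonempty and, for all $i<k$, either $D_i\subseteq D_k$ or $D_i\cap D_k=\emptyset$.

Put $D=D_1\cup\dots\cup D_m$, and define
$$f_z(X)=\begin{cases}2^{\,n-\min\{k\,\mid\, X\in D_k\}}&(X\in D),\\[2pt] 0&(X\in J_{n,r}\setminus D).\end{cases}\tag{3.3}$$
A positive value of $f_z$ does not change when vectors are appended to $z$. This property will let an adversary announce exact values before it has chosen the rest of the function.

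**Theorem 3.2.** *If $z$ is nested, then $f_z$ is M-convex. If moreover $m\le n-r$, then $\min f_z=0$.*

*Proof.* M-convexity is proved in Appendix A. If $m\le n-r$, then $\mathbf R^V/Z_m$ has dimension at least $r$. It is spanned by the images of the unit vectors, so some $r$ of these images are independent. By (3.2), their index set is not in $D$. ■

For instance, let $z_1,\dots,z_r$ be generic vectors of $\mathbf R^{X_0}$ for some $X_0\in J_{n,r}$. Then $D_k=N_{k-1}(X_0)$, and $f_z$ is halved by each exchange away from $X_0$, until it drops to zero. In Section 4, many such regions grow at once and merge.

Our second example comes from matchings. Let $V\supseteq S_1\supseteq\dots\supseteq S_r$. In the complete bipartite graph between $V$ and $r$ further vertices $1,\dots,r$, give the edge $(v,k)$ weight $0$ if $v\in S_k$ and weight $1$ otherwise. For $X\in J_{n,r}$, let $g(X)$ be the minimum weight of a perfect matching between $X$ and the further vertices. This function is M-convex by [10, Theorem 3.1], and the deficiency form of Hall's theorem gives
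$$g(X)=\max\Bigl\{0,\ \max_{1\le k\le r}\bigl(r+1-k-|X\cap S_k|\bigr)\Bigr\}.\tag{3.4}$$

## 4 Lower Bounds

Let $z=(z_1,\dots,z_m)$ be nested, and put $Z=Z_m$. We call the inclusion-wise maximal sets among $D_1,\dots,D_m$ the *clusters* of $z$. They partition $D$. For a cluster $C$, define
$$N(C)=\bigcup_{X\in C}N_1(X),\qquad U(C)=\bigcap_{Y\in N(C)}(\mathbf R^Y+Z),$$
and define the *load* of $C$ by
$$\ell(C)=r-1-\dim\bigl(U(C)/Z\bigr).$$
By (3.2),
$$\dim\bigl((\mathbf R^Y+Z)/Z\bigr)\le r-1\qquad(Y\in D),\tag{4.1}$$
so every load is nonnegative. The *total load* of $z$ is the sum of the loads of its clusters.

We extend $z$ by a generic vector of a chosen subspace. This is the linear version of an elementary quotient of a matroid [14].

**Lemma 4.1.** *Let $U$ be a subspace with $Z\subsetneq U$, and put*
$$C^*=\{Y\in J_{n,r}\mid U\subseteq\mathbf R^Y+Z\}.$$
*Suppose that $C^*\ne\emptyset$ and that each cluster of $z$ is contained in $C^*$ or disjoint from it. Then one vector can be appended to $z$ so that the following hold.*

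*(a) The new sequence is nested. Its clusters are $D_{m+1}=C^*$ and the old clusters disjoint from $C^*$.*

*(b) The load of $C^*$ is at most $r-\dim(U/Z)$.*

*(c) The loads of the other clusters do not increase.*

*Proof.* The subspaces $Z$ and $U\cap(\mathbf R^Y+Z)$, for $Y\notin C^*$, are finitely many proper subspaces of $U$. Choose $z_{m+1}\in U$ outside all of them, and put $Z'=Z+\mathbf Rz_{m+1}$. Then $D_{m+1}=C^*$. Every earlier $D_i$ lies in an old cluster, so (a) follows.

For (b), let $X\in C^*$ and $Y\in N_1(X)$. We claim that $U\subseteq\mathbf R^Y+Z'$. This is clear if $Y\in C^*$. Otherwise,
$$z_{m+1}\in U\subseteq\mathbf R^{X\cup Y}+Z,\qquad z_{m+1}\notin\mathbf R^Y+Z.$$
Since $|X\setminus Y|\le1$, it follows that $\mathbf R^Y+Z'=\mathbf R^{X\cup Y}+Z\supseteq U$, as claimed. Thus $U(C^*)\supseteq U$ for the new sequence. As $\dim(U/Z')=\dim(U/Z)-1$, we obtain (b).

For (c), let $C$ be an old cluster disjoint from $C^*$, and take $X\in C$. Since $U(C)\subseteq\mathbf R^X+Z$, we have $z_{m+1}\notin U(C)$. The new subspace associated with $C$ contains $U(C)+\mathbf Rz_{m+1}$, whose dimension modulo $Z'$ equals $\dim(U(C)/Z)$. ■

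The next theorem is the key fact. A new cluster can be created at no cost in load. A cluster can absorb all its neighbors at a cost of one, however many other clusters must be merged with it.

**Theorem 4.2** (extension). *Let $z=(z_1,\dots,z_m)$ be nested.*

*(1) For any $X\notin D$, there is a nested extension of $z$ by one vector such that $X\in D_{m+1}$ and the total load does not increase.*

*(2) Suppose that the total load is at most $r-2$. For any cluster $C$, there is a nested extension of $z$ by one vector such that $N(C)\subseteq D_{m+1}$ and the total load increases by at most one.*

*Proof.* (1) Put $U=\mathbf R^X+Z$. By (3.2), $\dim(U/Z)=r$. The set $C^*$ of Lemma 4.1 contains $X$, and it is disjoint from $D$ by (4.1). The lemma therefore applies, and the new cluster has load zero.

(2) Start with $\mathcal I=\{C\}$ and $U=U(C)$, and repeat the following step as long as possible:

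> Find a cluster $C'\notin\mathcal I$ and a set $Y\in C'$ with $U\subseteq\mathbf R^Y+Z$. Add $C'$ to $\mathcal I$, and replace $U$ by $U\cap U(C')$.

In such a step, both $U$ and $U(C')$ contain $Z$ and lie in $\mathbf R^Y+Z$. By (4.1),
$$\begin{aligned}\dim\bigl((U\cap U(C'))/Z\bigr)&\ge\dim(U/Z)+\dim\bigl(U(C')/Z\bigr)-(r-1)\\&=\dim(U/Z)-\ell(C').\end{aligned}$$
The process terminates because there are finitely many clusters. At termination,
$$\dim(U/Z)\ge r-1-\sum_{C'\in\mathcal I}\ell(C')\ge1,\tag{4.2}$$
where the last inequality uses the assumption on the total load and the nonnegativity of the loads.

Consider the set $C^*$ associated with the final $U$. For $C'\in\mathcal I$ we have $U\subseteq U(C')$, and hence $N(C')\subseteq C^*$. Every cluster outside $\mathcal I$ is disjoint from $C^*$, because the process has stopped. Lemma 4.1 thus applies. It replaces the clusters of $\mathcal I$ by $C^*$, whose load is at most $1+\sum_{C'\in\mathcal I}\ell(C')$ by (4.2). No other load increases. ■

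We now obtain the main result.

**Theorem 4.3.** *Suppose that a deterministic algorithm for $J_{n,r}$ makes, on every M-convex input, at most $q$ queries whose orders sum to at most $R$. If*
$$R\le r-1\qquad\text{and}\qquad q+R<n-r,$$
*then there is an M-convex function $f:J_{n,r}\to\{0,1,\dots,2^n\}$ for which the output is not a minimizer.*

*Proof.* The adversary maintains a nested sequence $z$, initially empty. It responds to a query of order $\rho$ with center $X$ as follows.

**A1** If $X\notin D$, extend $z$ by Theorem 4.2 (1).

**A2** Repeat $\rho$ times: extend $z$ by applying Theorem 4.2 (2) to the current cluster containing $X$.

**A3** Return the values of $f_z$ on $N_\rho(X)$.

After $j$ repetitions in A2, the cluster containing $X$ includes $N_j(X)$. All returned values are therefore positive, and later extensions leave them unchanged. At every stage the answers so far agree with the current M-convex function $f_z$, so the next query respects the bounds $q$ and $R$.

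Consequently, Theorem 4.2 (2) is applied at most $r-1$ times in all. Before each application the total load is at most $r-2$, so A2 can always be carried out.

Let $X^\circ$ be the output. If $X^\circ\notin D$, apply Theorem 4.2 (1) once more, to $X^\circ$. The final function $f=f_z$ is M-convex, agrees with every answer, and has $f(X^\circ)>0$. The length of $z$ is at most $q+R+1\le n-r$, so $\min f=0$ by Theorem 3.2. ■

**Corollary 4.4.** *Let $n\ge3r-1$ and $\rho\ge1$. The least number of queries of order $\rho$ with which a deterministic algorithm can minimize every M-convex function on $J_{n,r}$ is exactly*
$$\lceil r/\rho\rceil=\lceil K_1/(2\rho)\rceil.$$
*For $\rho=1$, the number remains $K_1/2$ if $n-3r+1$ additional single evaluations are allowed free of charge.*

*Proof.* The upper bound is Proposition 2.4. For the lower bound, take $q=\lceil r/\rho\rceil-1$ and $R=q\rho$ in Theorem 4.3. Then $R\le r-1$ and $q+R\le2r-2<n-r$. For the last assertion, take $R=r-1$ and $q=n-2r$. ■

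In particular, over all constant-parity jump systems contained in $\{0,1\}^V$, the worst-case number of queries of order one for deterministic algorithms lies between $\lfloor(n+1)/3\rfloor$ and $\lfloor n/2\rfloor$.

**Remark 4.5.** The lower bound does not rely on ties. The adversary can answer with $2^nf_z(X)+\sum_{v\in X}2^{v-1}$ instead. This function is M-convex and takes pairwise distinct values, and its unique minimizer also minimizes $f_z$.

**Remark 4.6.** Some condition on $n$ is needed. On $J_{6,3}$, the neighborhoods of two complementary triples cover the domain, so two queries suffice although $K_1/2=3$. When $K_1$ is sufficiently large relative to $n$, the algorithms of [17] use fewer than $K_1/2$ evaluations in total.

We turn to randomized algorithms. In high dimension, the function (3.4) gives the same bound by a simpler argument, even when several queries are made in parallel. The use of hidden random layers follows [4].

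**Theorem 4.7.** *Let $0<\varepsilon<1$, let $P\ge1$ be an integer, and suppose that $n\ge b^r$ for $b=\lceil Pr^2/\varepsilon\rceil$. Consider a randomized algorithm for $J_{n,r}$ that uses at most $r-1$ rounds, each consisting of at most $P$ simultaneous queries of order one. On some function of the form (3.4), it outputs a minimizer with probability at most $\varepsilon$.*

*Proof.* Put $S_0=V$. For $k=1,\dots,r$, let $S_k$ be a uniformly random subset of $S_{k-1}$ of size $b^{r-k}$. Since $|S_k|\ge r-k+1$, the sets $S_1,\dots,S_r$ have distinct representatives, and $\min g=0$. By averaging, it suffices to treat a deterministic algorithm on this random input. We may assume that it uses exactly $r-1$ rounds.

Consider the run in which round $j$ is answered according to
$$g_j(X)=\max_{1\le k\le j}\bigl(r+1-k-|X\cap S_k|\bigr).$$
On inconsistent answers, we let the algorithm continue in any fixed way within its budget. The centers of round $j$ depend only on $S_1,\dots,S_{j-1}$, so each of them meets $S_j$ with probability at most $r/b$. Likewise, the output meets $S_r$ with probability at most $r/b$. The probability that any of these events occurs is at most $Pr^2/b\le\varepsilon$.

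Suppose that none occurs. Every set $Y$ read in round $j$ has $|Y\cap S_j|\le1$, so $g_j(Y)\ge r-j$. The remaining terms of (3.4) are at most $r-j$, and hence $g(Y)=g_j(Y)$. The run is therefore the actual run on $g$. Its output misses $S_r$ and has value at least one. ■

**Remark 4.8.** Against a deterministic algorithm, one can obtain $S_j$ from $S_{j-1}$ by deleting the elements of all centers of round $j$, and $S_r$ by deleting those of the output. The same proof then shows that $r$ rounds are necessary for $n\ge Pr^2+r$. This argument discards up to $r$ variables per query. Theorem 4.3 reaches linear dimension because a query of order one uses only two vectors of $z$.

Finally, we show that the optimality test of steepest descent reads no more values than necessary in the worst case. Let $J_n^{\rm even}$ be the jump system of all even subsets of $V$, where $n\ge2$. Every neighborhood $N_1(X)$ has size
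$$d=r(n-r)+1\quad\text{in }J_{n,r},\qquad d=\binom n2+1\quad\text{in }J_n^{\rm even}.$$

**Theorem 4.9.** *Let $J$ be $J_{n,r}$ or $J_n^{\rm even}$. For every $Q\subseteq J$ with $|Q|<d$, some M-convex function $f:J\to\mathbf R$ vanishes on $Q$ and has $\min f<0$. Hence an algorithm that is correct on all M-convex functions on $J$ must read at least $d-1$ values of the zero function.*

*Proof.* We may assume that $Q$ contains a set $X_0$. Define polynomials $\Phi_X(A)$, for $X\in J$, in $d-1$ variables as follows.

- For $J_{n,r}$, let $A$ be an $r\times n$ matrix with the identity matrix in the columns $X_0$ and variables elsewhere. Put $\Phi_X(A)=\det A[X]$, the minor on the columns $X$.
- For $J_n^{\rm even}$, let $A$ be a skew-symmetric $n\times n$ matrix of variables. Let $\Phi_X(A)$ be the principal Pfaffian indexed by $X\triangle X_0$.

These polynomials are nonzero, $\Phi_{X_0}=1$, and each variable equals $\pm\Phi_X$ for a neighbor $X$ of $X_0$.

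Let $\mathbf F$ be the algebraically closed field of complex Puiseux series in $\theta$, and let $\mathrm{ord}$ denote the lowest exponent of a nonzero series. If $A$ has entries in $\mathbf F$ and no $\Phi_X(A)$ vanishes, then $X\mapsto\mathrm{ord}\,\Phi_X(A)$ is M-convex. This is the standard consequence of the Grassmann–Plücker identities [2] and their Pfaffian analogues [1][18].

Choose a complex $A^\circ$ with all $\Phi_X(A^\circ)\ne0$, and consider the system
$$\Phi_X(A)=\Phi_X(A^\circ)\qquad(X\in Q\setminus\{X_0\}).$$
It is solvable and has at most $d-2$ equations in $d-1$ variables, so it has infinitely many solutions over $\mathbf F$. Some variable takes infinitely many values on the solution set. By Chevalley's theorem, it takes all but finitely many values of $\mathbf F$. We can therefore choose a solution $A$ in which this variable has negative order.

Replace $A$ by $A+\theta^MG$, where $M$ is large and $G$ is a generic complex assignment to the variables. This makes all $\Phi_X$ nonzero and preserves the orders of those that were already nonzero. The resulting function $\mathrm{ord}\,\Phi_X$ has the required properties.

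For the last assertion, let $Q$ consist of the points read by the algorithm together with its output. ■

For continuous convex functions, a nearly quadratic lower bound for deterministic algorithms using exact function values was recently obtained by Kerger [5].

## 5 Concluding Remarks

For $n\ge3K_1/2-1$, the bound $K_1/2$ of Murota and Tanaka is the exact worst-case number of neighborhoods needed by deterministic algorithms. This does not make their total of $\mathrm O(n^2K_1)$ evaluations optimal, because an algorithm need not read whole neighborhoods. On 0-1 jump systems, greedy algorithms [1][2] use $\mathrm O(n^2)$ evaluations, and Theorem 4.9 shows that this order is necessary for algorithms that never err, even when the domain is known.

Two questions are not settled here. The first is the least $n$ for which $r$ queries of order one are necessary on $J_{n,r}$. The second is the randomized complexity when $n$ is polynomial in $K_1$, since the adversary of Theorem 4.3 depends on knowing each query before it fixes the function there.

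## A Proof of M-convexity of $f_z$ in (3.3)

We first write $f_z$ as a weighted sum of indicator functions. For $i\le m$, let $i^+$ be the least $k>i$ with $D_i\subseteq D_k$, and put $i^+=\infty$ if there is none. Define
$$h_i=2^{n-i}-2^{n-i^+}\quad(i\le m),\qquad h_i=0\quad(m<i\le n),$$
where $2^{-\infty}=0$. For $i\le m$ we have $2^{n-i-1}\le h_i\le2^{n-i}$. Thus $h_1\ge\dots\ge h_n\ge0$, and all $h_i$ are integers.

Let $i_1<\dots<i_p$ be the indices $i$ with $X\in D_i$. Since $z$ is nested, $i_j^+=i_{j+1}$ for $j<p$, and $i_p^+=\infty$. The corresponding weights telescope, so
$$f_z(X)=\sum_{i:\,X\in D_i}h_i.\tag{A.1}$$

By (3.2) and (A.1), $-f_z$ is, up to a constant, a nonnegative combination of the rank functions of a chain of matroid quotients. The discrete concavity of such combinations is due to Shioura [15]. We give a direct verification by determinants.

Extend $z$ to a basis $z_1,\dots,z_n$ of $\mathbf R^V$. Let $B$ be the $n\times n$ matrix whose column $v$ lists the coordinates of $\chi_v$ in this basis. We claim that
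$$f_z(X)=\min\Bigl\{\sum_{i\in I}h_i\Bigm| |I|=r,\ \det B[I,X]\ne0\Bigr\}.\tag{A.2}$$
Since the weights are nonincreasing, the minimum is attained by the greedy algorithm that scans the rows of $B[\,\cdot\,,X]$ from $n$ down to $1$. For $0\le i\le m$, the rows with index greater than $i$ have rank $\dim((\mathbf R^X+Z_i)/Z_i)$. By (3.2), a row $i\le m$ is therefore selected exactly when $X\in D_i$. The other rows have weight zero, so (A.1) gives (A.2).

Let $G$ be an $r\times n$ matrix of independent indeterminates, let $\theta$ be another indeterminate, and put
$$A=G\,\mathrm{diag}(\theta^{h_1},\dots,\theta^{h_n})\,B.$$
By the Cauchy–Binet formula,
$$\det A[X]=\sum_{|I|=r}\theta^{\sum_{i\in I}h_i}\det G[I]\,\det B[I,X].$$
The polynomials $\det G[I]$ are linearly independent over $\mathbf R$. Hence no cancellation occurs, and by (A.2) the lowest exponent of $\theta$ in $\det A[X]$ is $f_z(X)$.

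For $u\in X\setminus Y$, the Grassmann–Plücker identity reads
$$\det A[X]\,\det A[Y]=\sum_{v\in Y\setminus X}\pm\det A[X-u+v]\,\det A[Y+u-v].$$
Some term on the right has lowest exponent at most that of the left side. This is (2.1) for $f_z$. ■
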